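# Significance testing in quantile regression under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a conditional quantile of $Y_t$, given the past and covariates $(X_t,Z_t)$, is a function of the $d$-dimensional covariate $X_t$ alone. Neither stationarity nor mixing is assumed, and the covariates may react to earlier responses in any way. The quantile function has Hölder smoothness $s$, and the conditional density of the response has smoothness $\beta\ge1$. We determine the minimax detection rate, with a logarithmic gap at a single value of $s$. The rate is parametric if and only if $s\ge d/2+d/(4\beta)$. For Lipschitz densities its exponent is $\min\{1/2,\,5s/(6s+3d),\,s/d\}$, so the threshold is $3d/4$, whereas $s>d/2$ suffices for independent data with a regular design. Above the threshold we construct a statistic which is asymptotically standard normal under every null process. For stationary absolutely regular data it is equivalent to the statistic which knows all nuisance functions.

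## 1 Introduction

Whether a predictor affects a given conditional quantile is a question most often asked of time series, where it is known as Granger causality in quantiles. Jeong et al. (2012) proposed a kernel test for this problem. Volgushev et al. (2013) pointed out a gap in its proof and constructed a test based on signs of residuals, which detects root-$n$ alternatives without smoothing over the tested predictor. Their theory is for independent data and requires more than $3d/2+1$ derivatives.

For stationary series, Troster (2018) gave a test within a parametric model and Song and Taamouti (2021) studied nonparametric measures of causality in quantiles. The stronger hypothesis of conditional independence is treated for time series by Wieck-Sosa et al. (2025) and Shi and Shah (2026). Unrestricted feedback has been considered for sign tests [see Campbell and Dufour (1995)] and for linear mean regression [see Deshpande et al. (2018) and Lin et al. (2023)]. Closest to our setting is Lin et al. (2025). They obtain asymptotic normality in partially linear mean models from adaptively collected data, when the law generating the tested predictor is known or can be estimated.

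With independent data, orthogonal scores allow root-$n$ inference when the nuisance functions are estimated at rate $o(n^{-1/4})$ [see Chernozhukov et al. (2018)]. This corresponds to smoothness above $d/2$. To our knowledge it has not been determined what a significance test for a nonparametric quantile can achieve when nothing is assumed about dependence.

This paper answers that question. Put

$$
r_n=n^{-\frac{4\beta+1}{2\beta+1}\cdot\frac{s}{2s+d}}+n^{-s/d},\qquad s_0=\frac{\beta d}{2\beta+1},\qquad s_1=\frac d2+\frac d{4\beta}. \tag{1.1}
$$

We show that the minimax detection rate is $n^{-1/2}+r_n$, up to a factor $\log^2n$ when $s=s_0$. For Lipschitz densities ($\beta=1$) this reads as follows.

| smoothness | $s<d/3$ | $d/3<s<3d/4$ | $s\ge 3d/4$ |
|---|---|---|---|
| rate | $n^{-s/d}$ | $n^{-5s/(6s+3d)}$ | $n^{-1/2}$ |

The upper bound needs no condition on the law of the design $(X_t)$. The lower bound holds even when the tested predictor is a sequence of fair coin tosses, in which case the corresponding problem for the mean requires no smoothness. For regular designs, root-$n$ detection is possible as soon as $s>d/2$. The threshold $s_1$ is therefore a joint effect of quantiles and dependence.

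The test combines the online Newton method of Hazan et al. (2007) with the ridge forecaster of Vovk (2001) and Azoury and Warmuth (2001). Its weights are a sequential form of balancing weights [see Hirshberg and Wager (2021)], chosen to control a potential as in defensive forecasting [Vovk et al. (2005)]. Stopping at a prescribed variance goes back to Lai and Siegmund (1983). The least favourable design resembles the feedback scheme of Schalkwijk and Kailath (1966).

Section 2 introduces the model and the statistic. Section 3 gives a stochastic expansion and its consequences, and Section 4 the lower bound and the comparison with regular designs. Proofs are in the Appendix.

## 2 Model, assumptions and construction of the statistic

We observe $(X_t,Z_t,Y_t)$, $t=1,\dots,n$, where $X_t\in[0,1]^d$, $Y_t\in\mathbb R$, and $Z_t$ takes values in an arbitrary space. Let $\mathcal H_t$ be generated by the first $t$ observations (trivial for $t\le0$), and let $\mathcal F_t=\sigma(\mathcal H_{t-1},X_t,Z_t)$. Write $F_t$ and $f_t$ for the distribution function and density of $Y_t$ given $\mathcal F_t$.

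Fix $\tau\in(0,1)$ and observable $\mathcal F_t$-measurable variables $g_t\in[-1,1]$, for example $g_t=I\{X_t\le x,Z_t\le z\}$. We consider

$$
F_t\big(q(X_t)+\theta g_t\big)=\tau\quad\text{a.s.},\qquad t=1,\dots,n, \tag{2.1}
$$

with $q$ unknown. The null hypothesis $\theta=0$ says that neither $Z_t$ nor the past affects the $\tau$-quantile once $X_t$ is given. It does not involve $g_t$, which only specifies the direction of the alternative.

Let $C^s(M)$ consist of the functions whose derivatives of order less than $s$ are bounded by $M$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. Fix $s>0$, $\beta\ge1$, $M\ge1$ and an integer $\ell_0\ge1$.

- **(A1)** $q\in C^s(M)$.
- **(A2)** Almost surely $f_t\in C^\beta(M)$ and $f_t^0:=f_t(q(X_t))\ge1/M$ for all $t$.
- **(A3)** Almost surely $E[\operatorname{Var}(g_t\mid X_t,\mathcal H_{t-\ell_0})\mid\mathcal H_{t-\ell_0}]\ge1/M$ for all $t$.

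Let $\mathcal P_n(\theta)$ be the set of all laws satisfying (2.1), (A1) and (A2). Let $\mathcal P_n^+(\theta)$ be the subset which also satisfies (A3).

**Remark 2.1.** Condition (A2) concerns smoothness in $y$ only. The density may depend on the covariates, the past and $t$ in any way. Condition (A3) prevents $\theta g_t$ from being absorbed into $q$ and is used only for power. A recurrent process $X_t$ on $\mathbb R^d$, such as a recurrent random walk, is covered by retaining its first $n$ visits to a fixed cube. This selection preserves (2.1), (A1) and (A2).

The construction uses the following notation.

- Put $k_j=2^{jd}$, $a_j=2^{-js}$ and $b_j=(k_j/n)^{1/(2\beta+1)}$.
- Let $j_0$ and $J$ be the largest integers with $2^{j_0(2s+d)}\le n$ and $k_J\le n$. Put $\delta=a_{j_0}$, so that $\delta\asymp n^{-s/(2s+d)}$ and $k_{j_0}\asymp n\delta^2$.
- Partition $[0,1]^d$ into $k_j$ dyadic cubes $A$ with centres $x_A$. Let $\varphi_j(x)$ be the vector with entries $I\{x\in A\}(2^j(x-x_A))^{\mathbf k}$, indexed by these cubes and the multi-indices $|\mathbf k|<s$. Put $\Phi(x)=(a_j\varphi_j(x))_{0\le j\le j_0}$ and $\Phi_t=\Phi(X_t)$.

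The tuning parameters satisfy the following conditions.

- **(K1)** The kernel $\omega$ is bounded, is supported in $[-1,1]$ and integrates to one. Its moments of order $1,\dots,\lceil\beta\rceil-1$ vanish.
- **(K2)** The integer $\ell=\ell_n$ tends to infinity, and $\ell\le\log n$.
- **(K3)** The constants $C_0$ and $\kappa$, chosen in this order, are sufficiently large in terms of $s,d,M$.

All recursions below have step length $\ell$. At times $t\le0$, vectors equal zero and matrices equal the identity.

We first forecast the quantile. Put

$$
\hat q_t=\vartheta_{t-\ell}^\top\Phi_t,\qquad \hat\xi_t=I\{Y_t\le\hat q_t\}-\tau,\qquad B_t=B_{t-\ell}+\Phi_t\Phi_t^\top ,
$$

and let $\vartheta_t$ be the projection of $\vartheta_{t-\ell}-\kappa B_t^{-1}\Phi_t\hat\xi_t$ onto $\{|\vartheta|_\infty\le C_0\}$ in the norm $|\vartheta|_{B_t}=(\vartheta^\top B_t\vartheta)^{1/2}$.

Next we choose weights for the signs $\hat\xi_t$. Let $\psi_{j_0,t}=(\hat q_t,\Phi_t)$, and let $\psi_{j,t}=(k_j/n)^{1/2}\varphi_j(X_t)$ for $j_0<j\le J$. For $j_0\le j\le J$ put

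$$
D_{j,t}=\frac1{b_j}\,\omega\Big(\frac{Y_t-\hat q_t}{b_j}\Big),\qquad \nu_j=1+\min(j-j_0,J-j),\qquad \lambda_j=\frac1{\ell^3\nu_j^2b_j^{2\beta}} .
$$

With $[x]=\max(-1,\min(x,1))$, define successively

$$
\begin{aligned}
&A_{j,t}=A_{j,t-\ell}+\psi_{j,t}\psi_{j,t}^\top,\qquad \hat y_{j,t}=\psi_{j,t}^\top A_{j,t}^{-1}S_{j,t-\ell},\\
&\pi_t=\Big[\sum_{j=j_0}^J\lambda_j\hat y_{j,t}\Big],\qquad w_t=g_t-\pi_t,\qquad S_{j,t}=S_{j,t-\ell}+w_tD_{j,t}\psi_{j,t}.
\end{aligned} \tag{2.2}
$$

Thus $\pi_t$ is determined by $X_t$ and $\mathcal H_{t-\ell}$, the weight $w_t$ is $\mathcal F_t$-measurable, and $|w_t|\le2$. The basic statistic is

$$
T_n=\frac1n\sum_{t=1}^nw_t\hat\xi_t .
$$

The average of the $w_t^2$ need not stabilize, so we standardize by fixing the variance early. Let $n_0=\lceil n/\ell\rceil$ and $\Gamma=\ell^{-1}+n_0^{-1}\sum_{t\le n_0}w_t^2$. Let $\sigma$ be the largest $t\le n$ with $\sum_{n_0<i\le t}w_i^2\le n\Gamma$. With a standard normal variable $\zeta$ independent of the data, put

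$$
\tilde T_n=\frac{\sum_{n_0<t\le\sigma}w_t\hat\xi_t}{\sqrt{\tau(1-\tau)n\Gamma}}+\Big(1-\frac{\sum_{n_0<t\le\sigma}w_t^2}{n\Gamma}\Big)^{1/2}\zeta . \tag{2.3}
$$

The second term supplies any unused variance. It vanishes asymptotically in the stationary setting of Theorem 3.3.

## 3 Main asymptotic results

Asymptotic statements about a class of laws hold along every sequence of laws from that class, and hence uniformly. Put $\bar r_n=r_n$ if $s\ne s_0$ and $\bar r_n=r_n\log^2n$ if $s=s_0$. The true signs

$$
\xi_t=I\{Y_t\le q(X_t)+\theta g_t\}-\tau
$$

are centred Bernoulli variables, and $\xi_t$ is independent of $\mathcal F_t$. The first result shows that the weights remove the effect of estimating $q$ and retain the signal.

**Theorem 3.1.** *Assume (K1)–(K3) and let $\theta=\theta_n\to0$. On $\mathcal P_n(\theta)$,*

$$
\max_{t\le n}\Big|\sum_{i\le t}w_i\big(\hat\xi_i-\xi_i+\theta f_i^0g_i\big)\Big|=O_P(\ell^2n\bar r_n)+o_P\big(\sqrt n/\ell+n|\theta|\big), \tag{3.1}
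$$

*and, uniformly in $t\le n$,*

$$
\sum_{i\le t}f_i^0w_ig_i\ \ge\ \sum_{i\le t}f_i^0w_i^2-o_P(n). \tag{3.2}
$$

If $s>s_1$, then $\sqrt n\,r_n$ tends to zero as a power of $n$. This gives the following result.

**Corollary 3.2.** *Assume (K1)–(K3) and $s>s_1$.*

*(a) On $\mathcal P_n(0)$, the statistic $\tilde T_n$ converges in distribution to $N(0,1)$.*

*(b) There is a constant $c>0$ such that, on $\mathcal P_n^+(\theta_n)$ with $\theta_n\to0$,*

$$
\tilde T_n=N_n-\gamma_n\sqrt n\,\theta_n,\qquad N_n\xrightarrow{\ d\ }N(0,1),\qquad P(\gamma_n\ge c)\to1 .
$$

Normal critical values therefore give asymptotically exact level under every null process. The two-sided test is consistent when $\sqrt n|\theta_n|\to\infty$. The appropriate one-sided test has limiting power above its level at $\theta_n=u/\sqrt n$ for every $u\ne0$.

The next result shows that this protection costs nothing when the data are weakly dependent. For a stationary process with $g_t=g(X_t,Z_t)$, define

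$$
\pi^*(x)=\frac{E[g_1f_1^0\mid X_1=x]}{E[f_1^0\mid X_1=x]},\qquad w_t^*=g_t-\pi^*(X_t),\qquad \Sigma=E(w_1^*)^2 .
$$

**Theorem 3.3.** *Assume (K1)–(K3) and $s>s_1$. Let the observations form a strictly stationary, absolutely regular process satisfying (2.1) with $\theta=0$, (A1) and (A2). If $g_t=g(X_t,Z_t)$ and $\Sigma>0$, then*

$$
T_n=\frac1n\sum_{t=1}^nw_t^*\xi_t+o_P(n^{-1/2}),\qquad \tilde T_n=\frac{\sum_{t=1}^nw_t^*\xi_t}{\sqrt{\tau(1-\tau)n\Sigma}}+o_P(1).
$$

*The same representations, with $\xi_t=I\{Y_t\le q(X_t)\}-\tau$, hold under every contiguous sequence of alternatives.*

**Remark 3.4.** For $g_t=I\{X_t\in\Theta\}I\{Z_t\le z\}$ we have $\pi^*(x)=I\{x\in\Theta\}F_{Z|X,\varepsilon}(z\mid x,0)$, where $\varepsilon=Y-q(X)$. The first representation is then the null expansion of Volgushev et al. (2013) at the point $(\Theta,z)$. Here it holds without a mixing rate, a design density or continuity of $\pi^*$.

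**Remark 3.5.** Several directions can be combined by Bonferroni's inequality. By uniformity, their number may grow slowly with $n$. A plain supremum over all $z$, however, fails under feedback even if $q$ is known. Indeed, let $Z_t=\sum_{i<t}3^{-i}\operatorname{sign}(\xi_i)$ and $z=Z_{n+1}$. Then $Z_t\le z$ exactly when $\xi_t>0$, so $n^{-1}\sum_t\xi_tI\{Z_t\le z\}\to\tau(1-\tau)$ under the null hypothesis.

## 4 Lower bounds and the role of the design

The term $r_n$ in Theorem 3.1 cannot be avoided by any procedure.

**Theorem 4.1.** *Let $g_t=Z_t\in\{-1,1\}$, and let $M$ be sufficiently large in terms of $\tau$ and $\beta$. There is $c>0$ such that, for all large $n$ and all $|\theta|\le cr_n$, some $Q\in\mathcal P_n^+(\theta)$ satisfies*

$$
E_Q\phi\ \le\ \sup_{P\in\mathcal P_n(0)}E_P\phi+\exp\big(-n^{d/(2s+d)}/8\big)
$$

*for every test $\phi$. Under $Q$ we have $Y_t=\theta Z_t+\varepsilon_t$, with independent fair signs $Z_t$ and independent normal errors, and $X_t$ is a function of the past.*

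**Corollary 4.2 (minimax rate).** *Let $\theta_n\to0$ and*

$$
\mathcal R_n=\inf_\phi\Big\{\sup_{P\in\mathcal P_n(0)}E_P\phi+\sup_{P\in\mathcal P_n^+(\theta_n)}E_P(1-\phi)\Big\}.
$$

*(a) If $|\theta_n|/(n^{-1/2}+\bar r_n)\to\infty$, then $\mathcal R_n\to0$.*

*(b) In the setting of Theorem 4.1, if $|\theta_n|/(n^{-1/2}+r_n)\to0$, then $\mathcal R_n\to1$.*

The rate is thus parametric exactly when $s\ge s_1$. At $s=s_1$, Theorem 4.1 shows that $\theta_n=u/\sqrt n$ is undetectable for small $u$. Hence the strict inequality in Corollary 3.2 is necessary. We do not know whether a logarithmic factor is needed at $s=s_0$.

Between $d/2$ and $s_1$, the loss of the parametric rate is caused by the design.

**Theorem 4.3.** *Let $s>d/2$ and $\ell_0=1$. Restrict $\mathcal P_n(0)$ and $\mathcal P_n^+(\theta_n)$ to laws under which each $X_t$ has a conditional density given $\mathcal H_{t-1}$ with values in $[1/M,M]$. Then $\mathcal R_n\to0$ whenever $\sqrt n|\theta_n|\to\infty$ and $|\theta_n|\le\delta$.*

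**Remark 4.4.** Under the null laws used for Theorem 4.1, $Z_t$ is still a fair sign independent of $X_t$ and the past. For the corresponding hypothesis about the mean, $\sum_tZ_tY_t$ would be a martingale, and bounded second moments would suffice for a root-$n$ test.

For a quantile, the weights must be balanced with respect to the unknown density. Informally, in a cube with $m$ observations this density is seen with error $b^\beta+(mb)^{-1/2}$ at bandwidth $b$. Feedback can prevent the stochastic part from averaging out across cubes. An uncertainty $a$ about $q$ then leaves a bias $am^{-\beta/(2\beta+1)}$. The two terms of $r_n$ correspond to $(a,m)=(\delta,\delta^{-2})$ and $(n^{-s/d},1)$.

## A Appendix: Proofs

Positive constants $c,C$ may change from line to line and do not depend on $n$ or on the law. Sums over $j$ run from $j_0$ to $J$ unless stated otherwise. With $q_j$ from Lemma B.1, put

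$$
p_t=p_{j_0,t}=\hat q_t-q_{j_0}(X_t),\qquad p_{j,t}=q_{j-1}(X_t)-q_j(X_t)\quad(j>j_0).
$$

Then $\sum_jp_{j,t}=\hat q_t-q_J(X_t)$. By Lemma B.1 there are nonrandom vectors $\alpha_j$ such that

$$
p_{j,t}=\alpha_j^\top\psi_{j,t},\qquad|\alpha_j|^2\le Cna_j^2,\qquad |p_{j,t}|\le Ca_j\ \text{ for }j>j_0. \tag{A.1}
$$

Conditions (A2) and (K1) give

$$
\big|E[D_{j,t}\mid\mathcal F_t]-f_t(\hat q_t)\big|\le Cb_j^\beta,\qquad E[D_{j,t}^2\mid\mathcal F_t]\le C/b_j. \tag{A.2}
$$

**Lemma A.1.** *Under the assumptions of Theorem 3.1, $E\sum_{t\le n}p_t^2\le Cn(\ell\delta^2+\theta^2)$.*

**Proof.** By (A2), $f_t\ge1/(2M)$ within distance $1/(2M^2)$ of $q(X_t)$, and $|F_t(q(X_t))-\tau|\le M|\theta|$. Hence, for $p$ in a fixed bounded interval and $y=q(X_t)+p+O(\delta)$,

$$
(F_t(y)-\tau)\,p\ \ge\ c_1p^2-C(\delta^2+\theta^2). \tag{A.3}
$$

The variables $p_t$ are bounded, because $|\vartheta_t|_\infty\le C_0$ and $\sum_{j\ge0}a_j<\infty$. Write $q_{j_0}=\Phi^\top\vartheta^*$ with $|\vartheta^*|_\infty\le C_0$. Projection does not increase the distance to $\vartheta^*$, so

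$$
|\vartheta_t-\vartheta^*|_{B_t}^2\le|\vartheta_{t-\ell}-\vartheta^*|_{B_{t-\ell}}^2+p_t^2-2\kappa\hat\xi_tp_t+\kappa^2\Phi_t^\top B_t^{-1}\Phi_t .
$$

Take $\kappa\ge1/c_1$, sum over $t$ and take expectations. The assertion follows from (A.3), Lemma B.2 and $|\vartheta^*|^2\le Ck_{j_0}$. $\square$

Define $V_{j,t}=S_{j,t}^\top A_{j,t}^{-1}S_{j,t}$ and the potential $\Lambda_t=\sum_j\lambda_j\sum_{t-\ell<i\le t}V_{j,i}\ge0$. For every vector $\alpha$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{i\le t}w_iD_{j,i}\,\alpha^\top\psi_{j,i}\Big)^2=\Big(\sum_{t-\ell<i\le t}\alpha^\top S_{j,i}\Big)^2\le\frac{\Lambda_t}{\lambda_j}\Big(\ell|\alpha|^2+\sum_{i\le t}(\alpha^\top\psi_{j,i})^2\Big). \tag{A.4}
$$

**Lemma A.2.** *Under the assumptions of Theorem 3.1 there is a random variable $R\ge0$ with $ER\le Cn(\ell^{-2}+|\theta|)$ such that*

$$
\Lambda_t\le2\sum_{i\le t}f_i^0w_i\pi_i+R\qquad\text{for all }t\le n.
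$$

**Proof.** Let $L_{j,t}=\psi_{j,t}^\top A_{j,t}^{-1}\psi_{j,t}$. By Lemma B.2,

$$
\Lambda_t-\Lambda_{t-1}\le\sum_j\lambda_j\big(2w_tD_{j,t}\hat y_{j,t}+4D_{j,t}^2L_{j,t}-\hat y_{j,t}^2\big).
$$

In the first term, split $D_{j,t}$ into $f_t(\hat q_t)$, a bias and the martingale difference $D_{j,t}-E[D_{j,t}\mid\mathcal F_t]$.

For $|g|\le1$ and real $x$ we have $(g-[x])(x-[x])\le0$. Hence the part containing $f_t(\hat q_t)$ contributes at most $2f_t(\hat q_t)w_t\pi_t$. By (A.2), the bias contributes at most $\sum_j\lambda_j(Cb_j^{2\beta}+\hat y_{j,t}^2/2)$, and $\sum_j\lambda_jb_j^{2\beta}\le C\ell^{-3}$. Therefore

$$
\Lambda_t+\frac12\sum_{i\le t}\sum_j\lambda_j\hat y_{j,i}^2\le2\sum_{i\le t}f_i(\hat q_i)w_i\pi_i+\frac{Cn}{\ell^3}+R'+2\sum_j\mathcal M_{j,t}, \tag{A.5}
$$

where

$$
R'=4\sum_{i\le n}\sum_j\lambda_jD_{j,i}^2L_{j,i},\qquad \mathcal M_{j,t}=\lambda_j\sum_{i\le t}w_i\hat y_{j,i}\big(D_{j,i}-E[D_{j,i}\mid\mathcal F_i]\big).
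$$

Since $\lambda_j/b_j=n/(\ell^3\nu_j^2k_j)$, Lemma B.2 and (A.2) give $ER'\le Cn/\ell^2$. Taking expectations in (A.5) now shows that $E\sum_{i,j}\lambda_j\hat y_{j,i}^2\le Cn$. By Doob's inequality,

$$
E\max_t\mathcal M_{j,t}^2\le Cn\lambda_j/b_j\le Cn^2/k_j .
$$

Thus $\sum_jE\max_t|\mathcal M_{j,t}|\le Cnk_{j_0}^{-1/2}\le Cn/\ell^2$. Finally, Lemma A.1 gives $E\sum_i|f_i(\hat q_i)-f_i^0|\le Cn(\sqrt\ell\,\delta+|\theta|)$. Collecting these terms in $R$ proves the lemma. $\square$

**Proof of Theorem 3.1.** Since $\pi_i=g_i-w_i$ and $\Lambda_t\ge0$, Lemma A.2 gives (3.2). It also gives $\max_t\Lambda_t=O_P(n)$.

The sequence $a_jb_j^\beta$ is geometric with ratio $2^{s_0-s}$. Its values at $j_0$ and $J$ have the orders of the two terms of $r_n$. Consequently

$$
\sum_j\nu_ja_jb_j^\beta\le C\bar r_n,\qquad \delta^2+a_J\le Cr_n .
$$

By (A.1), (A.4) and Lemma A.1,

$$
\max_t\Big|\sum_{i\le t}w_i\sum_jD_{j,i}p_{j,i}\Big|=O_P\Big(n\sqrt\ell\sum_j\frac{a_j}{\sqrt{\lambda_j}}+\frac{n|\theta|}{\sqrt{\lambda_{j_0}}}\Big)=O_P(\ell^2n\bar r_n)+o_P(n|\theta|).
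$$

It remains to bound the partial sums of $w_te_t$, where

$$
e_t=\hat\xi_t-\xi_t+\theta f_t^0g_t-\sum_jD_{j,t}p_{j,t}.
$$

We have $E[\hat\xi_t-\xi_t\mid\mathcal F_t]=F_t(\hat q_t)-F_t(q(X_t)+\theta g_t)$, and $f_t$ is Lipschitz. Together with (A.1) and (A.2) this yields

$$
\begin{aligned}
|E[e_t\mid\mathcal F_t]|&\le C\Big(p_t^2+\delta^2+\theta^2+a_J+\sum_jb_j^\beta|p_{j,t}|\Big),\\
E[e_t^2\mid\mathcal F_t]&\le C\Big(|p_t|+\delta+|\theta|+(p_t^2+\delta^2)/b_{j_0}\Big).
\end{aligned} \tag{A.6}
$$

By Lemma A.1, the first bound has expected sum $O(\ell n\bar r_n)+o(n|\theta|)$. Since $b_{j_0}\ge c\delta^{2/3}\ge cn^{-1/3}$, the second has expected sum at most $Cn(\ell\delta+|\theta|+n^{1/3}\theta^2)$. The square root of this quantity is $o(\sqrt n/\ell+n|\theta|)$, because $\sqrt{n|\theta|}\le n^{1/4}+n^{3/4}|\theta|$. Doob's inequality completes the proof. $\square$

**Proof of Corollary 3.2.** Let $N_n'$ be defined by (2.3) with $\xi_t$ in place of $\hat\xi_t$. The variables $v_t=w_tI\{n_0<t\le\sigma\}/\sqrt{n\Gamma}$ are $\mathcal F_t$-measurable and satisfy $\sum_tv_t^2\le1$ and $|v_t|\le2\sqrt{\ell/n}$. For real $x$ put

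$$
\mathcal E_t=\exp\Big(\frac{\mathrm ix\sum_{i\le t}v_i\xi_i}{\sqrt{\tau(1-\tau)}}+\frac{x^2}2\sum_{i\le t}v_i^2\Big).
$$

Then $|\mathcal E_t|\le e^{x^2/2}$, and Taylor's formula gives $|E[\mathcal E_t\mid\mathcal F_t]-\mathcal E_{t-1}|\le C_x|v_t|^3$. Hence

$$
Ee^{\mathrm ixN_n'}=e^{-x^2/2}E\mathcal E_n\to e^{-x^2/2}.
$$

Since $\Gamma\ge1/\ell$, part (a) follows from (3.1).

Now assume (A3) and $\ell\ge\ell_0$. Because $\pi_t$ is determined by $X_t$ and $\mathcal H_{t-\ell_0}$, we have $E[w_t^2\mid\mathcal H_{t-\ell_0}]\ge1/M$. The differences $w_t^2-E[w_t^2\mid\mathcal H_{t-\ell_0}]$ are bounded and uncorrelated at lags of at least $\ell_0$. Therefore

$$
P\Big(\sum_{i\le t_n}w_i^2\ge\frac{t_n}{2M}\Big)\to1\qquad\text{for nonrandom }t_n\to\infty,\ t_n\le n. \tag{A.7}
$$

With probability tending to one, it follows that $1/(2M)\le\Gamma\le5$ and $\sigma\ge n/(9M)$. By (3.2), (A.7) and $n_0=o(n)$, we also have $\sum_{n_0<t\le\sigma}f_t^0w_tg_t\ge cn$ with probability tending to one. Part (b) now follows from (3.1), the remainder $o_P(\sqrt n|\theta_n|)$ being absorbed in $\gamma_n$. $\square$

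**Proof of Theorem 3.3.** We show that, for $t=n_0$ and $t=n$,

$$
E\sum_{i\le t}f_i^0(w_i-w_i^*)^2=o(t). \tag{A.8}
$$

Fix a dyadic step function $u$ with $|u|\le1$. For large $n$ we have $u(X_i)=\alpha^\top\psi_{j_0,i}$ with $|\alpha|$ independent of $n$. By (A.4),

$$
2\sum_{i\le t}w_iD_{j_0,i}u(X_i)\le\Lambda_t+(\ell|\alpha|^2+t)/\lambda_{j_0}.
$$

Take expectations and use (A.2), Lemmas A.1 and A.2, and $n/\ell^2=o(t)$. This gives $E\sum_{i\le t}f_i^0w_i(u(X_i)-\pi_i)\le o(t)$. Such functions $u$ approximate $\pi^*$ in $L^1(P_{X_1})$, and $\pi^*(X_i)-\pi_i=w_i-w_i^*$. Hence

$$
E\sum_{i\le t}f_i^0w_i(w_i-w_i^*)\le o(t). \tag{A.9}
$$

Next consider $E[f_i^0w_i^*(\pi^*(X_i)-\pi_i)]$. Replacing $f_i^0$ by $I\{|Y_i-q(X_i)|\le b\}/(2b)$ changes it by $O(b)$. The integrand is then a function of $(X_i,Z_i,Y_i)$ and $\mathcal H_{i-\ell}$ bounded by $C/b$. Making these two arguments independent changes the expectation by at most $C\mathfrak b(\ell)/b$, where $\mathfrak b(\ell)\to0$ is the coefficient of absolute regularity. Under independence the expectation is $O(b)$, because $E[f_1^0w_1^*\mid X_1]=0$. Letting $n\to\infty$ and then $b\to0$, we obtain

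$$
E\sum_{i\le t}f_i^0w_i^*(w_i-w_i^*)=o(t).
$$

Subtracting this from (A.9) proves (A.8).

By (A.8) and the ergodic theorem, $\Gamma\to\Sigma$ in probability and $\max_{t\le n}|\sum_{i\le t}w_i^2-t\Sigma|=o_P(n)$. Hence $\sigma/n\to1$ and the coefficient of $\zeta$ in (2.3) tends to zero, both in probability. The martingales

$$
\sum_t(w_t-w_t^*)\xi_t\qquad\text{and}\qquad\sum_t\big(w_tI\{n_0<t\le\sigma\}-w_t^*\big)\xi_t
$$

therefore have variance $o(n)$. Both representations follow from (3.1). Contiguity preserves convergence to zero in probability. $\square$

**Proof of Theorem 4.1.** Let $h=1/\lceil n^{1/(2s+d)}\rceil$ or $h=1/\lfloor n^{1/d}\rfloor$. For a small constant $c_*>0$ put

$$
k=h^{-d},\qquad m=n/k,\qquad b=m^{-1/(2\beta+1)},\qquad a=c_*h^s .
$$

For large $n$ we have $m\ge1$, $k\ge n^{d/(2s+d)}$ and $h^s\le m^{-1/2}\le b^\beta\le b\le1$. For the two choices of $h$, the quantity $h^sb^\beta$ has the orders of the two terms of $r_n$. It therefore suffices to treat $|\theta|\le c_*ab^\beta$. Constants $C$ in this proof do not depend on $c_*$.

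*Step 1: conditional densities.* Let $p$ and $F$ be the density and distribution function of the normal law with variance one and $\tau$-quantile zero. For $|\mu|\le1/2$ and $z=\pm1$, put $u_v=a(v-\mu)$. Define $A=A(\mu,z)$ and $B=B(\mu,z)$ by the two linear equations

$$
F(u_v-\theta z)+(v-\mu)(A+Bu_v)=\tau,\qquad v=\pm1. \tag{A.10}
$$

Since $1/2\le|v-\mu|\le3/2$, Taylor's formula gives $A+Bu_v=-ap(0)+O(|\theta|+a^2)$. As $u_1-u_{-1}=2a$, we obtain $|B|\le Cc_*b^\beta$ and $|A|\le Ca$.

Let $H$ be a smooth function supported in $[-2,2]$ and equal to one on $[-1,1]$. Put

$$
\chi_{\mu,z}(y)=\frac{d}{dy}\big\{AH(y)+ByH(y/b)\big\}.
$$

This function is supported in $[-2,2]$, integrates to zero and belongs to $C^\beta(Cc_*)$. Moreover,

$$
\int\frac{\chi_{\mu,z}(y)^2}{p(y-\theta z)}\,dy\le C(A^2+B^2b)\le\frac{Cc_*^2}m . \tag{A.11}
$$

For small $c_*$, the function

$$
p_{v,\mu,z}(y)=p(y-\theta z)+(v-\mu)\chi_{\mu,z}(y)
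$$

is a positive density in $C^\beta(M)$, with value at least $1/M$ at $u_v$. Since $|u_v|\le b$, equation (A.10) says that its $\tau$-quantile is $u_v$ for both values of $z$.

*Step 2: quantile functions.* Partition $[0,1]^d$ into $k$ cubes of side $h$ with centres $x_i$. Let $G$ be smooth, compactly supported in $(-1/2,1/2)^d$ and equal to one on $[-1/8,1/8]^d$. Let $\mathbf e$ be the first unit vector. For $\mathbf v\in\{-1,1\}^k$ put

$$
q_{\mathbf v}(x)=a\sum_{i=1}^k\Big(v_i-\frac{8\,\mathbf e^\top(x-x_i)}h\Big)G\Big(\frac{x-x_i}h\Big).
$$

Then $q_{\mathbf v}\in C^s(M)$ for small $c_*$. At the point $x(i,\mu)=x_i+h\mu\mathbf e/8$ its value is $a(v_i-\mu)$.

*Step 3: the design.* The same rule is used under all laws. Start in the state $(i,\mu)=(1,0)$. In state $(i,\mu)$ set $X_t=x(i,\mu)$, draw an independent fair sign $Z_t$, observe $Y_t$, and replace $\mu$ by

$$
\mu'=\mu+(1-\mu^2)\frac{\chi_{\mu,Z_t}(Y_t)}{p(Y_t-\theta Z_t)} .
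$$

If $|\mu'|>1/2$, move to the state $(i+1,0)$. Once all cubes have been used, set $X_t=0$.

Under $Q$, let $Y_t$ have conditional density $p(\cdot-\theta Z_t)$. Then $Q\in\mathcal P_n^+(\theta)$ with $q=0$. Under $P_{\mathbf v}$, let $Y_t$ have conditional density $p_{v_i,\mu,Z_t}$ in state $(i,\mu)$, and density $p$ once all cubes have been used. By Steps 1 and 2, $P_{\mathbf v}\in\mathcal P_n(0)$ with $q=q_{\mathbf v}$.

*Step 4: the mixture.* For $v=\pm1$ we have $(1+v\mu)(v-\mu)=v(1-\mu^2)$. The likelihood ratio of one observation is therefore

$$
\frac{p_{v_i,\mu,Z_t}(Y_t)}{p(Y_t-\theta Z_t)}=\frac{1+v_i\mu'}{1+v_i\mu}.
$$

Let $\Omega_n$ be the event that all $n$ observations are taken before the cubes run out. Let $\mu_i$ be the last value computed in cube $i$, or zero if the cube is not visited. On $\Omega_n$ the product of the likelihood ratios telescopes to

$$
\frac{dP_{\mathbf v}}{dQ}=\prod_{i=1}^k(1+v_i\mu_i).
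$$

The $\mu_i$ are functions of the data alone, so the average of this product over $\mathbf v$ equals one. Hence every test satisfies

$$
E_Q\phi\le2^{-k}\sum_{\mathbf v}E_{P_{\mathbf v}}\phi+Q(\Omega_n^c).
$$

To bound the last term, continue the process indefinitely under $Q$. The times spent in different cubes are independent. Within a cube, $\mu$ is a martingale whose increments have conditional variance at most $Cc_*^2/m$, by (A.11). For small $c_*$, Doob's inequality shows that each cube receives more than $4m$ observations with probability at least $1/2$. If $k/4$ cubes do so, then $\Omega_n$ occurs. Hoeffding's inequality gives $Q(\Omega_n^c)\le e^{-k/8}$. $\square$

**Proof of Corollary 4.2.** (a) Put $\rho_n=n^{-1/2}+\bar r_n$ and $t_n=(\rho_n|\theta_n|)^{1/2}$. Let $\ell\to\infty$ so slowly that $\ell^2\rho_n=o(t_n)$, and reject when $|T_n|>t_n$. We have $\sum_tw_t\xi_t=O_P(\sqrt n)$. Under the null hypothesis, (3.1) therefore gives $T_n=o_P(t_n)$. Under the alternative, (3.1), (3.2) and (A.7) give $|T_n|\ge c|\theta_n|$ with probability tending to one. The proof of (A.7) did not use $s>s_1$.

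(b) For $s\le s_1$ we have $r_n\ge n^{-1/2}$, and Theorem 4.1 applies. For $s>s_1$, take $X_t=0$ and compare the normal models $Y_t=\varepsilon_t$ and $Y_t=\theta_nZ_t+\varepsilon_t$. Their Kullback–Leibler divergence is $n\theta_n^2/2\to0$. $\square$

**Proof of Theorem 4.3.** Write $n_1=\lfloor n/3\rfloor$ and $k=k_{j_0}$. Norms and inner products refer to Lebesgue measure on $[0,1]^d$. Since $s>d/2$, the quantity $\sqrt n\,\delta^2$ tends to zero as a power of $n$.

*Step 1: a preliminary estimate.* For a cube $A$ of level $j_0$, let $\varphi$ be a basis of the polynomials of degree less than $s$, orthonormal for the uniform law on $A$ and extended by zero. Let $\alpha^*$ be the coefficient vector of $q_{j_0}$ on $A$. It lies in a ball of fixed radius. With $\alpha_0=0$ and $\eta_1=\delta^2\log^2n$, let $\alpha_t$ be the projection onto this ball of

$$
\alpha_{t-1}-\eta_1\varphi(X_t)\big(I\{Y_t\le\alpha_{t-1}^\top\varphi(X_t)\}-\tau\big).
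$$

Put $\Delta_t=|\alpha_t-\alpha^*|$. Expanding the fourth power and using (A.3), $\delta^2\le\eta_1$ and the bounds on the design density, we find

$$
E[\Delta_t^4\mid\mathcal H_{t-1}]\le\Delta_{t-1}^4-\frac{c\eta_1\Delta_{t-1}^4-C\eta_1^2\Delta_{t-1}^2-C\eta_1^4}k\le\Big(1-\frac{c\eta_1}{2k}\Big)\Delta_{t-1}^4+\frac{C\eta_1^3}k .
$$

As $n_1\eta_1/k\asymp\log^2n$, this gives $E\Delta_{n_1}^4\le C\eta_1^2$. Let $\bar q$ be the resulting piecewise polynomial, and put $r=\bar q-q$. With probability tending to one,

$$
\|r\|_4\le\delta\log^2n,\qquad\|r\|_\infty\le k^{1/4}\delta\log^2n\to0. \tag{A.12}
$$

We condition on $\mathcal H_{n_1}$ and assume (A.12). Then $\bar f_t=f_t(\bar q(X_t))\ge1/(2M)$ for large $n$.

*Step 2: weights.* In this proof choose $J$ with $k_J\asymp n/\log^4n$, and put $b_j=(k_j/k_J)^{1/2}/\log n$. Define $\hat\xi_t$ and $D_{j,t}$ with $\hat q_t=\bar q(X_t)$.

Let $P_j$ be the orthogonal projection onto the piecewise polynomials of degree less than $s$ at level $j$. Put $Q_{j_0}=P_{j_0}$ and $Q_j=P_j-P_{j-1}$ for $j>j_0$. The kernels $K_j$ of the $Q_j$ satisfy $K_j(x,x)\le Ck_j$. Let $\Psi_t=\sum_jD_{j,t}K_j(X_t,\cdot)$. By (A.2), for $U$ in the range of $P_J$,

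$$
E[\langle\Psi_t,U\rangle\mid\mathcal F_t]=\bar f_tU(X_t)+O\Big(\sum_jb_j|Q_jU(X_t)|\Big),\qquad E[\|\Psi_t\|_2^2\mid\mathcal F_t]\le\frac{Cn}{\log^3n}. \tag{A.13}
$$

The error term has $L^2$ norm at most $C\|U\|_2/\log n$.

With $\eta=n^{-1}\log^2n$ and $U_{n_1}=0$, define for $t>n_1$

$$
w_t=g_tI\{t\le2n_1\}-U_{t-1}(X_t),\qquad U_t=U_{t-1}+\eta w_t\Psi_t .
$$

Then

$$
\|U_t\|_2^2-\|U_{t-1}\|_2^2=2\eta w_t\langle\Psi_t,U_{t-1}\rangle+\eta^2w_t^2\|\Psi_t\|_2^2. \tag{A.14}
$$

By (A.13) and the bounds on the design density,

$$
E[\|U_t\|_2^2\mid\mathcal H_{t-1}]\le(1-c\eta)\|U_{t-1}\|_2^2+C\eta I\{t\le2n_1\}.
$$

From now on, sums over $t$ run over $n_1<t\le n$. The last inequality shows that $E\|U_t\|_2^2$ is bounded, and decays geometrically after time $2n_1$. Hence

$$
E\sum_tw_t^2\le Cn,\qquad E\sum_{t>2n_1}w_t^2\le C/\eta,\qquad \Big\|\sum_tw_t\Psi_t\Big\|_2=\|U_n\|_2/\eta=o_P(1).
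$$

The process $\|U_t\|_2^2+C\eta(n-t)$ is a nonnegative supermartingale, so $\max_t\|U_t\|_2^2=O_P(\log^2n)$.

*Step 3: expansion.* Put $p_{j,t}=Q_jr(X_t)$ and $p_t=p_{j_0,t}$, so that $\sum_jD_{j,t}p_{j,t}=\langle\Psi_t,r\rangle$. The projections $P_j$ are uniformly bounded in supremum norm. By Lemma B.1, $\|r-P_jr\|_\infty\le Ca_j$ for $j\ge j_0$, so (A.6) remains valid.

Here $b_{j_0}=\delta n^{o(1)}$, $\sum_ja_jb_j=\delta^2n^{o(1)}$ and $a_J=n^{-s/d+o(1)}$. By (A.12), the first bound in (A.6) is $o(n^{-1/2})$ in $L^2$, and the second is $o(1)$ uniformly. Therefore

$$
\sum_tw_t\hat\xi_t=\sum_tw_t\xi_t-\theta\sum_tf_t^0w_tg_t+o_P(\sqrt n),
$$

and the first sum on the right is $O_P(\sqrt n)$.

*Step 4: the drift.* Summing (A.14) gives $\sum_tw_t\langle\Psi_t,U_{t-1}\rangle\ge-O_P(n/\log n)$. By (A.13), this sum differs from $\sum_t\bar f_tw_tU_{t-1}(X_t)$ by $O_P(n/\log n)$ plus a martingale. The predictable variation of that martingale is at most

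$$
\frac{Cn}{\log^3n}\max_t\|U_t\|_2^2\sum_tw_t^2=o_P(n^2).
$$

Since $\max_t|\bar f_t-f_t^0|\to0$ and $\sum_{t>2n_1}|w_t|=o_P(n)$, it follows that

$$
\sum_tf_t^0w_tg_t\ge\sum_tf_t^0w_t^2-o_P(n).
$$

For $t\le2n_1$ we have $w_t^2\ge(g_t-[U_{t-1}(X_t)])^2$. Under (A3), the argument for (A.7) shows that $\sum_tw_t^2\ge cn$ with probability tending to one. The test which rejects when $|\sum_tw_t\hat\xi_t|>n^{3/4}|\theta_n|^{1/2}$ thus has both error probabilities tending to zero. $\square$

## B Technical results

**Lemma B.1.** *Let $q\in C^s(M)$. On each cube of level $j$, let $q_j$ be the Taylor polynomial of $q$ of degree $\lceil s\rceil-1$ at the centre, and put $q_{-1}=0$. Then $\|q-q_j\|_\infty\le Ca_j$. Moreover, $q_j-q_{j-1}=a_j\varphi_j^\top\vartheta_j^*$ with $|\vartheta_j^*|_\infty\le C_0$, where $C_0$ depends only on $s,d,M$.*

**Proof.** The first assertion is Taylor's theorem. It implies that $(q_j-q_{j-1})/a_j$ is uniformly bounded. On each cube of level $j$ this function is a polynomial of degree less than $s$. Rescale the cube to unit size and use the equivalence of norms on this finite-dimensional space. $\square$

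**Lemma B.2.** *With $L_{j,t}=\psi_{j,t}^\top A_{j,t}^{-1}\psi_{j,t}$, every data sequence satisfies*

$$
V_{j,t}-V_{j,t-\ell}\le2w_tD_{j,t}\hat y_{j,t}+w_t^2D_{j,t}^2L_{j,t}-\hat y_{j,t}^2,
$$

$$
\sum_{t\le n}L_{j,t}\le C\ell k_j,\qquad\sum_{t\le n}\Phi_t^\top B_t^{-1}\Phi_t\le C\ell k_{j_0}.
$$

**Proof.** Omit the index $j$. We have $0\le L_t<1$, and the Sherman–Morrison formula gives

$$
S_{t-\ell}^\top A_t^{-1}S_{t-\ell}=V_{t-\ell}-\hat y_t^2/(1-L_t).
$$

Expanding $V_t$ by means of (2.2) proves the first inequality.

For $j>j_0$ we have $L_{j,t}\le|\psi_{j,t}|^2\le Ck_j/n$. For $j=j_0$ we use

$$
L_t=1-\det A_{t-\ell}/\det A_t\le\log\det A_t-\log\det A_{t-\ell},
$$

which telescopes along each of the $\ell$ residue classes. Level $i\le j_0$ contributes a fixed multiple of $k_i$ coordinates, and their squares, summed over time, total at most $Cna_i^2$. The coordinate $\hat q_t$ is bounded. Hadamard's inequality and the concavity of the logarithm therefore give

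$$
\log\det A_t\le C\log n+C\sum_{i\le j_0}k_i\log\Big(1+\frac{Cna_i^2}{k_i}\Big)\le C\log n+C\sum_{i\le j_0}k_i(1+j_0-i)\le Ck_{j_0}.
$$

The same argument applies to $B_t$. $\square$
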